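\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{\bf Slowly Decaying Thresholds Silence Event-Triggered Scalar Integrator Networks Beyond the Output Saturation Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study event-triggered consensus of scalar integrators with saturated outputs when the weighted average of the initial states exceeds the saturation level, and ask whether the agents ever stop communicating. For digraphs with a directed spanning tree, we prove that an agent triggers only finitely many times if its threshold decays exponentially at a rate below $\varrho\lambda_*/(1+e)$. Here $\varrho>0$ is the slope of the output at the saturation level and $\lambda_*$ is a grounded Laplacian eigenvalue. For a common rate in this range and bounded initial states, the total number of triggers is at most logarithmic in the inverse distance from the average to the saturation level. A travelling wave on a ring shows that the constant $1/(1+e)$ cannot be increased.
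\end{abstract}

\section{INTRODUCTION}

In a consensus protocol, each agent moves toward the values reported by its neighbors \cite{olfati}. Sensors have a finite range, so these values may saturate. For continuous communication over a strongly connected digraph, \cite{lim} shows that nontrivial consensus occurs exactly when a weighted average of the initial states is within the saturation level. It also studies the equilibria that arise otherwise. An agent that starts in the unsaturated range then approaches the saturation level but never crosses it.

Event-triggered control replaces continuous communication by isolated broadcasts, see, e.g., \cite{dimarogonas,seyboth,nowzari}. In \cite{seyboth}, a threshold that decays more slowly than the consensus rate yields a positive minimum inter-event time. This bounds the frequency of the broadcasts but not their total number. With a fixed resolution, practical consensus can be reached in finite time \cite{ceragioli}. The work closest to ours is that of Yi, Zhang, Yang, Wu, and Johansson \cite{yi}, who combine exponentially decaying thresholds with nonlinear outputs on digraphs. They exclude Zeno behavior, prove consensus when the weighted average is inside the saturation level, and simulate a failure of consensus when it is outside.

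In this paper, we ask what this failure costs in communication. The thresholds tend to zero and the continuous trajectory approaches saturation only asymptotically, so one might expect the broadcasts to go on forever. We show that with slowly decaying thresholds they stop: holding old values carries all agents into saturation in finite time. We have not found this question in the literature. A related effect is the finite convergence of over-relaxed projection methods, e.g., \cite{kolobov}. There the overshoot is part of the design and its parameters form a divergent series. Here the thresholds are integrable and the triggering law of \cite{yi} is unchanged.

Our results concern scalar agents on a digraph with a directed spanning tree, with the weighted average above the saturation level. The relevant rate is $\varrho\lambda_*$, the slope of the output at that level times a grounded Laplacian eigenvalue. We show the following.
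\begin{itemize}
\item[1)] An agent whose threshold decays at a rate below $\varrho\lambda_*/(1+e)$ triggers finitely many times, whatever rates the other agents use. Suitable subexponential thresholds achieve this without any knowledge of the network.
\item[2)] For a common exponential rate in this range and bounded initial states, the total number of triggers is at most logarithmic in the inverse distance from the average to the saturation level.
\item[3)] The constant $1/(1+e)$ is the best one valid for all such digraphs. For acyclic digraphs the best constant is $1$, and for the saturation function no digraph admits a constant above $1$.
\end{itemize}
The main tool is a phase variable for each agent. It increases continuously through the triggering times, and each of its cycles forces a definite amount of motion.

Section~\ref{sec:pre} describes the setting. Section~\ref{sec:main} proves the results, Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:con} concludes.

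\noindent{\bf Notation}: $[n]=\{1,\dots,n\}$, $\one$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. Inequalities between vectors or matrices are entrywise. For $S\subseteq[n]$, $x_S$ is the subvector and $L_S$ the principal submatrix indexed by $S$. We write $\ln^+s=\max\{\ln s,0\}$ and $\sat_h(s)=\max\{-h,\min\{s,h\}\}$. The letter $e$ always denotes Euler's number. Differential relations hold almost everywhere.

\section{PRELIMINARIES}\label{sec:pre}

\subsection{Algebraic Graph Theory}

Let $\mathcal G$ be a weighted digraph on $[n]$, $n\ge2$, where $a_{ij}>0$ means that agent $i$ receives from agent $j\ne i$. Its Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. A \emph{root} is an agent with a directed path to every other agent. Throughout, $\mathcal G$ has a directed spanning tree, i.e., the set $\mathcal R$ of roots is nonempty. Roots receive only from roots. There is a unique $\xi\ge0$ with $\xi^\top L=0$ and $\xi^\top\one=1$. Its support is $\mathcal R$, and the range of $L$ is $\xi^\perp$.

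Call a nonempty set $S\subset[n]$ \emph{grounded} if it omits at least one root. Then $L_S$ is a nonsingular M-matrix, and the following facts are standard \cite{berman}. The smallest real part $\lambda(S)$ of its eigenvalues is positive and is nonincreasing in $S$. If $L_S$ is irreducible, $\lambda(S)$ is an eigenvalue with a positive eigenvector. Also, $e^{-L_St}\ge0$ and $\|e^{-L_St}\|\le1$ for $t\ge0$. We define
\[
\lambda_*=\min_{S\text{ grounded}}\lambda(S)=\min_{k\in\mathcal R}\lambda([n]\setminus\{k\}).
\]

\begin{lemma}\label{lem:H}
Let $S$ be grounded, let $0<(1+e)\gamma<\ell\lambda_*$, and put $H=\ell L_S-\gamma I$. Then $e^{-Ht}$ is nonnegative and decays exponentially. For every nonzero vector $c\ge0$ there is $i\in S$ with
\[
0\le(H^{-1}c)_i<\frac{c_i}{e\gamma}.
\]
\end{lemma}
{\bf Proof}: The eigenvalues of $H$ have real part at least $\ell\lambda_*-\gamma>e\gamma$. Hence $H^{-1}=\int_0^\infty e^{-Ht}dt$ is nonnegative and $e\gamma H^{-1}$ has spectral radius below $1$. If $e\gamma H^{-1}c\ge c$, then $c\le(e\gamma H^{-1})^mc\to0$ as $m\to\infty$, which is impossible. \hfill$\square$

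\subsection{Multi-Agent Systems with Saturated Output}

We consider the system and the triggering law of \cite{yi} with states $x_i\in\R$:
\begin{align}
\dot x(t)&=-L\hat y(t),\qquad \hat y_i(t)=g(x_i(t^i_k))\quad\text{for }t\in[t^i_k,t^i_{k+1}),\label{sys}\\
t^i_1&=0,\qquad t^i_{k+1}=\sup\big\{r\ge t^i_k:\ |g(x_i(t))-g(x_i(t^i_k))|\le\delta_i(t)\ \ \forall t\in[t^i_k,r]\big\}.\label{law}
\end{align}
The weighted average $\nu=\xi^\top x(t)$ is constant. We say that an agent \emph{falls silent} if it has finitely many triggering times on $[0,\infty)$. Two assumptions are in force throughout.

\begin{assumption}\label{as:g}
The function $g$ is Lipschitz and nondecreasing. For some $h>0$ it is constant on $(-\infty,-h]$ and on $[h,\infty)$, and
\[
\varrho:=\liminf_{s\downarrow0}\frac{g(h)-g(h-s)}{s}>0 .
\]
\end{assumption}

\begin{assumption}\label{as:d}
Each $\delta_i$ is positive, integrable and continuously differentiable on $[0,\infty)$, with $\dot\delta_i<0$. The rate $\gamma_i=\lim_{t\to\infty}(-\dot\delta_i/\delta_i)\in[0,\infty)$ exists, and each ratio $\delta_i/\delta_j$ has a limit in $[0,\infty]$.
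\end{assumption}

The function $\sat_h$ has $\varrho=1$. The thresholds $\delta_i^2=\alpha_ie^{-\beta_it}$ of \cite{yi} satisfy Assumption~\ref{as:d} for all $\alpha_i,\beta_i>0$, with $\gamma_i=\beta_i/2$. There is no Zeno behavior, because $g(x_i(t))$ is Lipschitz in $t$ and $\delta_i$ is bounded away from zero on bounded intervals.

We treat $\nu\ge h$. The case $\nu\le-h$ follows by replacing $x$ with $-x$ and $g(s)$ with $-g(-s)$. Put
\[
z=h\one-x,\qquad \omega(s)=g(h)-g(h-s),\qquad w_i=\omega(z_i),\qquad \hat w=g(h)\one-\hat y .
\]
Then $w\ge0$, $\hat w\ge0$, and $w_i=0$ exactly when $z_i\le0$. Moreover,
\begin{equation}\label{basic}
\dot z=-L\hat w,\qquad |\hat w_i-w_i|\le\delta_i,\qquad \hat w_i\text{ jumps by }\pm\delta_i(t^i_k)\text{ at }t^i_k,\ k\ge2 .
\end{equation}
Our proofs do not depend on whether an agent triggers when its error touches the threshold without crossing it.

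\section{FINITE COMMUNICATION}\label{sec:main}

We first show that the agents fall silent, then count their triggers, and finally show that the condition on the rates is sharp.

\subsection{Slowly Decaying Thresholds}

Two lemmas are needed. Both concern the quantity
\[
v(t)=\int_t^\infty\hat w(s)\,ds,
\]
which determines the motion that remains after time $t$. The first bounds $v$ from above. It adapts the least action argument for the divisible sandpile \cite{levine} and uses the least element property of M-matrix inequalities \cite{cottle}. Let $\Delta(t)=\int_t^\infty\|\delta(s)\|ds$.

\begin{lemma}\label{lem:conv}
Let $\nu\ge h$. For each $t$, the set $\{p\ge0:Lp\ge z(t)\}$ has a least element $p(t)$. Its support $P$ is empty or grounded, $(Lp(t))_P=z_P(t)$, and
\begin{equation}\label{sandwich}
p(t)\le v(t)\le p(t)+\Delta(t)\one .
\end{equation}
The limit $z(\infty)$ exists, and
\begin{equation}\label{tail}
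z(\infty)\le0,\qquad z(t)=z(\infty)+Lv(t).
\end{equation}
If agent $i$ falls silent, then $\hat w_i(t)=v_i(t)=0$ for large $t$. Otherwise $z_i(\infty)=0$.
\end{lemma}
{\bf Proof}: Since $z(t)+(\nu-h)\one\in\xi^\perp$, this vector equals $Lq$ for some $q$. So the set contains $q+\|q\|\one$. It is closed, and it is stable under entrywise minima because $L_{ij}\le0$ for $i\ne j$. Hence a minimizer $p$ of $\one^\top p$ is its least element. If $p_i>0$ and $(Lp)_i>z_i(t)$, we could lower $p_i$. If $p$ were positive on $\mathcal R$, we could lower it by the same small amount at all roots, which decreases no entry of $Lp$. This proves the claims on $P$.

For $s\ge t$ let $\varphi(s)=p-\int_t^s\hat w$. Then
\begin{equation}\label{phi}
z(s)=z(t)-Lp+L\varphi(s)\le L\varphi(s).
\end{equation}
If $\varphi_i(s)$ is a smallest entry of $\varphi(s)$, then $z_i(s)\le0$, so $w_i(s)=0$ and $\dot\varphi_i=-\hat w_i\ge-\delta_i$. Thus $\min_i\varphi_i(s)\ge-\Delta(t)$ for all $s\ge t$, which is the upper bound in (\ref{sandwich}).

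It follows that $z$ converges. The function $w\le\hat w+\delta$ is integrable and convergent, so it tends to zero. This gives (\ref{tail}). Then $Lv(t)\ge z(t)$, and hence $v(t)\ge p(t)$.

If agent $i$ falls silent, $\hat w_i$ is integrable and eventually constant, so it is eventually zero. If $z_i(\infty)<0$, then $w_i$ is eventually zero, after which agent $i$ triggers at most once. \hfill$\square$

\begin{remark}
The same argument with $\hat w=w$ and $\Delta=0$ shows that the continuous protocol $\dot x=-Lg(x)$ converges to $x^*=x(0)+Lp(0)$. By (\ref{sandwich}), the event-triggered limit satisfies $|x_i(\infty)-x_i^*|\le L_{ii}\Delta(0)$.
\end{remark}

The second lemma bounds $v$ from below. Let $K_i(t)$ be the number of downward jumps of $\hat w_i$ in $(0,t]$ minus the number of upward jumps. Define the \emph{phase} of agent $i$ by
\[
\theta_i(t)=\frac{\hat w_i(t)}{\delta_i(t)}+K_i(t).
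\]
By (\ref{basic}), the jumps of the two terms cancel. So $\theta_i$ is continuous and
\begin{equation}\label{dtheta}
\dot\theta_i=-\frac{\dot\delta_i}{\delta_i}\cdot\frac{\hat w_i}{\delta_i}\ge0 .
\end{equation}

\begin{lemma}\label{lem:phase}
(i) If $-\dot\delta_i/\delta_i\le\gamma$ on $[t,\infty)$ and $\theta_i(t)$ has fractional part $f>0$, then
\[
v_i(t)\ge\frac{\delta_i(t)}{\gamma}\,f\ln\frac1f .
\]
(ii) If agent $i$ does not fall silent, then $\limsup_{t\to\infty}v_i(t)/\delta_i(t)\ge1/(e\gamma)$ for every $\gamma>\gamma_i$.
\end{lemma}
{\bf Proof}: (i) We drop the index $i$ and write $\theta(t)=m+f$. As long as $\theta<m+1$, the number $\hat w/\delta$ is nonnegative and differs from $\theta-m\in(0,1)$ by an integer. Hence $\hat w\ge(\theta-m)\delta$, and
\[
\frac{d}{ds}\big[(\theta-m)\delta\big]=-\frac{\dot\delta}{\delta}\big[\hat w-(\theta-m)\delta\big]\ge0 .
\]
So $(\theta(s)-m)\delta(s)\ge f\delta(t)$ during this period. Since $\delta\to0$, the phase reaches $m+1$ at some first time $t'<\infty$. By (\ref{dtheta}),
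\[
v(t)\ge\int_t^{t'}\hat w\,ds\ge\frac1\gamma\int_t^{t'}\delta\,\dot\theta\,ds
\ge\frac{f\delta(t)}{\gamma}\int_t^{t'}\frac{\dot\theta}{\theta-m}\,ds=\frac{\delta(t)}{\gamma}f\ln\frac1f .
\]

(ii) We have just seen that the phase cannot stay strictly between two consecutive integers forever. If it is bounded, it is therefore eventually constant. Then $\hat w_i$ is eventually zero by (\ref{dtheta}), and the agent falls silent. Thus $\theta_i\to\infty$, and its fractional part equals $1/e$ at arbitrarily late times. Apply (i) at these times. \hfill$\square$

\medskip
Comparing this lower bound with the decay imposed by the network gives the first theorem.

\begin{theorem}\label{th:silent}
Consider (\ref{sys})--(\ref{law}) on a digraph with a directed spanning tree, under Assumptions~\ref{as:g} and~\ref{as:d}. Suppose that $\nu>h$, or that $\nu=h$ and there is only one root. Then every agent $i$ with
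\begin{equation}\label{cond}
\gamma_i<\frac{\varrho\lambda_*}{1+e}
\end{equation}
falls silent. If (\ref{cond}) holds for all agents, then $x(t)$ reaches an equilibrium $x(\infty)\ge h\one$ in finite time.
\end{theorem}
{\bf Proof}: Let $S$ be the set of agents that do not fall silent, and suppose that one of them satisfies (\ref{cond}). If $\nu>h$, then $\xi^\top z(\infty)<0$, so some root $k$ has $z_k(\infty)<0$ and lies outside $S$ by Lemma~\ref{lem:conv}. A unique root never moves and also lies outside $S$. In both cases $S$ is grounded.

By Assumption~\ref{as:d}, the relation $\lim\delta_i/\delta_j<\infty$ is total and transitive. So there is $j\in S$ such that $c=\lim_{t\to\infty}\delta_S/\delta_j$ is finite. Note that $c_j=1$. Since $t^{-1}\ln\delta_i(t)\to-\gamma_i$, we have $\gamma_j=\min_{i\in S}\gamma_i$, and $\gamma_i=\gamma_j$ whenever $c_i>0$. Choose $\gamma>\gamma_j$ and $\ell<\varrho$ with $(1+e)\gamma<\ell\lambda_*$, and let $H=\ell L_S-\gamma I$.

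By Lemma~\ref{lem:conv}, $z_S\to0$, and $z_S=L_Sv_S$ for large $t$. Assumption~\ref{as:g} then gives $w_S\ge\ell z_S$ for large $t$, so that
\[
\dot v_S=-\hat w_S\le-w_S+\delta_S\le-\ell L_Sv_S+\delta_S .
\]
The nonnegative vector $V=v_S/\delta_j$ therefore satisfies $\dot V\le-HV+\delta_S/\delta_j$ for large $t$. Since $e^{-Ht}$ is nonnegative and decays exponentially, variation of constants yields
\[
\limsup_{t\to\infty}V_i(t)\le(H^{-1}c)_i,\qquad i\in S .
\]
Take $i$ from Lemma~\ref{lem:H}. Then $c_i>0$, so $\gamma_i<\gamma$ and
\[
\limsup_{t\to\infty}\frac{v_i(t)}{\delta_i(t)}\le\frac{(H^{-1}c)_i}{c_i}<\frac1{e\gamma}.
\]
This contradicts Lemma~\ref{lem:phase}(ii). The last statement follows from Lemma~\ref{lem:conv}. \hfill$\square$

\begin{remark}
For the thresholds of \cite{yi}, condition (\ref{cond}) reads $\beta_i<2\varrho\lambda_*/(1+e)$. It involves neither $\alpha_i$ nor the parameters of the other agents. The thresholds
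\[
\delta_i(t)^2=\alpha_ie^{-\beta_i\sqrt{1+t}}
\]
satisfy Assumption~\ref{as:d} with $\gamma_i=0$ for all $\alpha_i,\beta_i>0$. With them, (\ref{cond}) holds on every network, and the design is fully distributed.
\end{remark}

\begin{remark}
These slower thresholds still give consensus for $g=\sat_h$ and $|\nu|<h$. Indeed, write $x-\nu\one=L\varphi$ with $\dot\varphi=\nu\one-\hat y$. Then $\|\dot\varphi+D(t)L\varphi\|\le\|\delta\|$, where $D$ is diagonal with continuous entries $(\sat_h(x_i)-\nu)/(x_i-\nu)\in(0,1]$. The unperturbed flow is nonexpansive and $\delta$ is integrable. So $\varphi$ and $x$ are bounded, and the diagonal entries of $D$ stay away from zero. A Laplacian flow with bounded continuous weights that stay away from zero on a fixed spanning tree reaches consensus uniformly exponentially \cite{moreau}. Since $\delta\to0$, we get $L\varphi\to0$.
\end{remark}

\subsection{Number of Triggering Times}

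The proof of Theorem~\ref{th:silent} is asymptotic and gives no count. The next theorem bounds the count uniformly in the initial state.

\begin{theorem}\label{th:count}
Consider (\ref{sys})--(\ref{law}) on a digraph with a directed spanning tree, under Assumption~\ref{as:g}. Let $\delta_i(t)=c_ie^{-\gamma t}$ with $c_i>0$ and $0<\gamma<\varrho\lambda_*/(1+e)$. For every $R>0$ there is $C=C(L,g,c,\gamma,R)$ such that, if $\|x(0)\|\le R$ and $\nu>h$, the total number of triggering times on $[0,\infty)$ is at most
\[
C\Big(1+\ln^+\frac1{\nu-h}\Big).
\]
If there is only one root, this number is at most $C$ whenever $\|x(0)\|\le R$ and $\nu\ge h$.
\end{theorem}
{\bf Proof}: All constants below depend only on $L,g,c,\gamma,R$, and $C$ may change from line to line. Fix $\ell<\varrho$ with $(1+e)\gamma<\ell\lambda_*$.

(i) We first show that $V(t):=e^{\gamma t}v(t)$ is uniformly bounded. Suppose that $w\ge\ell'z$ on $[t,\infty)$ for some $\ell'>0$, and take $p$, $P$ and $\varphi$ from the proof of Lemma~\ref{lem:conv}. Outside $P$ we have $\varphi_j\le0$. On $P$, (\ref{phi}) gives $z_P=(L\varphi)_P\ge L_P\varphi_P$. Hence $\dot\varphi_P\le-\ell'L_P\varphi_P+\delta_P$, and
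\[
\varphi_P(t+T)\le e^{-\ell'L_PT}p_P+\Delta(t)\one,\qquad T\ge0 .
\]
By (\ref{sandwich}), $v(s)=\varphi(s)+v(t)-p\le\varphi(s)+\Delta(t)\one$ and $p\le v(t)$. Therefore
\begin{equation}\label{rec}
\|v(t+T)\|\le\max_{S\text{ grounded}}\|e^{-\ell'L_ST}\|\,\|v(t)\|+2\Delta(t).
\end{equation}

The vector $q$ in the proof of Lemma~\ref{lem:conv} can be chosen linearly in $x(0)$. So $\|v(0)\|\le C$, and $\|z(t)\|\le C$ for all $t$. By Assumption~\ref{as:g}, $w\ge\ell_0z$ at all times for some constant $\ell_0>0$. Use (\ref{rec}) with $\ell'=\ell_0$ and with $T$ so large that the maximum is at most $1/2$. This shows that $v\to0$ uniformly in $x(0)$.

Since $z\le Lv$, there is then a constant $t_0$ such that $w\ge\ell z$ on $[t_0,\infty)$. Use (\ref{rec}) again, with $\ell'=\ell$ and with $T$ so large that the maximum is at most $e^{-\gamma T}/2$. We get $\|V(t+T)\|\le\|V(t)\|/2+C$ for $t\ge t_0$. Consequently, for all $t\ge0$,
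\begin{equation}\label{unif}
\|V(t)\|\le C,\qquad \|Lv(t)\|\le C_1e^{-\gamma t},\qquad \|\hat w(t)\|\le Ce^{-\gamma t},\qquad \dot\theta_i\le C,
\end{equation}
where $C_1>0$ is a constant. The third bound uses $\hat w\le w+\delta$, $z\le Lv$ and the Lipschitz property of $g$.

(ii) Next we bound the number of triggers by the growth of the phase. If $s<s'$ are consecutive triggering times of agent $i$, then (\ref{unif}) gives $c_ie^{-\gamma s'}\le Ce^{-\gamma s}(s'-s)$. So $s'-s\ge\tau_0$ for a constant $\tau_0>0$.

At a triggering time $s>0$, we have $\hat w_i\ge\delta_i(s)$ on one of the two adjacent inter-event intervals. By (\ref{dtheta}), $\theta_i$ grows by at least $\gamma\tau_0e^{-\gamma\tau_0}$ on that interval. Each interval is used at most twice. Thus agent $i$ has at most $C(1+\theta_i(\infty)-\theta_i(0))$ triggering times.

(iii) It remains to bound the growth of the phases. Let $T_i=\gamma^{-1}\ln^+(C_1/|z_i(\infty)|)\in[0,\infty]$. If there is only one root $k$, put $T_k=0$ instead. By (\ref{tail}) and (\ref{unif}),
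\begin{equation}\label{Ti}
w_i=0\ \text{ on }[T_i,\infty),\qquad \int_0^{T_i}|z_i(\infty)|e^{\gamma t}dt\le C .
\end{equation}
After $T_i$ we have $\hat w_i/\delta_i\le1$, and the next trigger sets $\hat w_i$ to zero for good. So $\theta_i$ grows by at most $1$ on $[T_i,\infty)$.

Since $\xi^\top z(\infty)=h-\nu$, some root $k$ has $z_k(\infty)\le h-\nu$. Hence $T_0:=\max\{t_0,T_k\}$ is at most $C(1+\ln^+(1/(\nu-h)))$, and at most $C$ if the root is unique. On $[0,T_0]$ each phase grows by at most $CT_0$. The times $T_1,\dots,T_n$ cut $[T_0,\infty)$ into at most $n$ intervals. It suffices to show that each phase grows by at most $C$ on each such interval $\mathcal I$.

Let $s$ be the left endpoint of $\mathcal I$. We already know the claim for the agents in $B=\{j:T_j\le s\}$, a set that contains $k$. We enlarge $B$ one agent at a time. Suppose that $S=[n]\setminus B$ is nonempty, so that it is grounded.

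For $j\in B$, integrating $\dot V_j=\gamma V_j-(c_j/\gamma)\dot\theta_j$ gives $\int_{\mathcal I}V_j\le C$. From $\hat w\ge\ell z-\delta$ and (\ref{tail}), we obtain on $\mathcal I$
\[
\dot V_S\le-HV_S+c_S+\zeta,\qquad \zeta_i=\ell|z_i(\infty)|e^{\gamma t}+\ell\sum_{j\in B}a_{ij}V_j,
\]
where $H=\ell L_S-\gamma I$. Every $i\in S$ has $T_i\ge\sup\mathcal I$, so $\int_{\mathcal I}\|\zeta\|\le C$ by (\ref{Ti}). Thus $V_S\le H^{-1}c_S+\eta$ on $\mathcal I$, where
\[
\eta(t)=e^{-H(t-s)}V_S(s)+\int_s^te^{-H(t-r)}\zeta(r)\,dr\ge0,\qquad \int_{\mathcal I}\|\eta\|\le C .
\]
By Lemma~\ref{lem:H} and continuity, there are $i\in S$, $\varepsilon>0$, and an open interval $J\subset(0,1)$ containing $1/e$, such that
\[
\frac{c_i}{\gamma}f\ln\frac1f\ge(H^{-1}c_S)_i+\varepsilon,\qquad f\in J .
\]
There are finitely many sets $S$, so $\varepsilon$ and $J$ can be taken independent of $S$ and $x(0)$.

By Lemma~\ref{lem:phase}(i), $\eta_i(t)\ge\varepsilon$ at every $t\in\mathcal I$ at which the fractional part of $\theta_i$ lies in $J$. These times have total measure at most $C/\varepsilon$. Since $\dot\theta_i\le C$, each passage through $J$ takes time at least $|J|/C$. So there are at most $C$ passages, and $\theta_i$ grows by at most $C$ on $\mathcal I$. We add $i$ to $B$. After fewer than $n$ steps, $B=[n]$. \hfill$\square$

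\subsection{Sharpness of the Rate}

Theorem~\ref{th:silent} combines two worst-case estimates. We now show that one trajectory can nearly attain both.

\begin{theorem}\label{th:sharp}
Let $g=\sat_1$, $\gamma>0$ and $\kappa>1/(1+e)$. There are a digraph with a directed spanning tree, thresholds $\delta_i(t)=c_ie^{-\gamma t}$, and an initial state with $\nu>1$, such that $\gamma<\kappa\lambda_*$ and some agents of (\ref{sys})--(\ref{law}) trigger periodically forever.
\end{theorem}
{\bf Proof}: Rescaling time, we take $\gamma=1$. Choose $\mu\in(0,e)$ with $\kappa(1+\mu)>1$. For an integer $m\ge3$, set
\begin{gather*}
\tau=m^{-1/2},\qquad T=m\tau,\qquad q=e^{-T},\qquad f=\frac q{1-q},\\
a=\frac{e^{-\tau}}{\tau},\qquad b=\mu qme^{\tau},\qquad \lambda=a(e^\tau-1)-b(1-e^{-\tau})+\mu(1-q).
\end{gather*}
As $m\to\infty$, we have $b\to0$ and $\lambda\to1+\mu$. Fix $m$ with $\kappa\lambda>1$.

(i) We first construct a travelling wave on a ring of agents $i\in\mathbb Z/m\mathbb Z$. For $r\in[0,T]$, let
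\[
E(r)=\mu q\big(T\min\{r/\tau,1\}-r\big)-\frac q\tau\max\{r-T+\tau,0\}.
\]
Then $E(0)=0$, $E(T)=-q$, and $E\ge0$ on $[0,T-\tau]$. Since $\mu<e$, we have $\mu u<e^u$ for all $u\ge0$. Therefore
\begin{equation}\label{Ebound}
-e^{-r}<-q\le E(r)\le\mu q(T-r)<qe^{T-r}=e^{-r},\qquad 0\le r<T .
\end{equation}
For $s\in i\tau+T\mathbb Z$ and $0\le r<T$, define
\[
\hat W_i(s+r)=fe^{-s},\qquad Z_i(s+r)=e^{-s}\big(f+E(r)\big).
\]
As $f-q=fq$, the function $Z_i$ is continuous and positive. The function $\hat W_i$ jumps by $-e^{-s}$ at time $s$. Hence
\begin{align*}
e^s\hat W_{i-1}(s+r)&=fe^\tau-qe^\tau 1_{\{r\ge T-\tau\}},\\
e^s\hat W_{i+1}(s+r)&=fe^{-\tau}+e^{-\tau}1_{\{r<\tau\}}.
\end{align*}
By the choice of $a$, $b$ and $\lambda$,
\[
e^s\big[a\hat W_{i-1}+b\hat W_{i+1}-(a+b+\lambda)\hat W_i\big](s+r)
=-\mu q+\mu qm1_{\{r<\tau\}}-\frac q\tau1_{\{r\ge T-\tau\}}=E'(r).
\]
That is,
\begin{equation}\label{wave}
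\dot Z_i=a\hat W_{i-1}+b\hat W_{i+1}-(a+b+\lambda)\hat W_i .
\end{equation}
By (\ref{Ebound}), $|Z_i(t)-\hat W_i(t)|<e^{-t}$ on $[s,s+T)$. At time $s+T$ the error reaches $-e^{-t}$ with negative slope, and neither neighbor jumps at that time. So $\hat W_i$ is exactly the signal obtained by sampling $Z_i$ with the threshold $e^{-t}$.

(ii) In (\ref{sys})--(\ref{law}) all errors vanish at $t=0$, whereas the wave has errors $d_i=Z_i(0)-\hat W_i(0)\in[0,1)$. We steer the system onto the wave. Fix $\sigma\in(0,\lambda\tau/2)$ such that $\sigma Z_i<2$ on $[0,\infty)$ for all $i$. The network has $m+2$ agents.
\begin{itemize}
\item A leader receives from nobody and has state $2$. Thus $\nu=2$, and its value of $\hat w$ is zero. Its threshold is $e^{-t}$.
\item A starter receives only from the leader, with weight $\Lambda=\max\{\lambda,2/\tau\}$. Its initial state is $0$ and its threshold is $e^{\tau/2-t}$.
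\item Ring agent $i$ receives from $i-1$, $i+1$, the starter and the leader, with weights $a$, $b$, $2\sigma d_i/\tau$ and $\lambda-2\sigma d_i/\tau>0$. It has $z_i(0)=\sigma\hat W_i(0)$ and threshold $\sigma e^{-t}$.
\end{itemize}
Deleting the leader leaves a block triangular matrix. One block is $\Lambda$, and the other is a ring Laplacian plus $\lambda I$. Hence $\lambda_*=\lambda$ and $\gamma=1<\kappa\lambda_*$.

The error of the starter has modulus $\min\{\Lambda t,1\}$ until it triggers, which happens at $t=\tau/2$. It is saturated by then. So its value of $\hat w$ is $1$ before $\tau/2$ and $0$ afterwards.

On $[0,\tau/2]$, as long as no ring agent triggers, (\ref{wave}) gives
\[
z_i(t)=\sigma Z_i(t)-\sigma d_i(1-2t/\tau).
\]
This function is affine with end values in $(0,2)$, so $w_i=z_i$. The error $z_i-\hat w_i$ is affine, starts at zero, and ends with modulus below $\sigma e^{-\tau/2}$. Thus no ring agent triggers in $(0,\tau/2]$.

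At time $\tau/2$ we have $(z_i,\hat w_i)=\sigma(Z_i,\hat W_i)$, and by (i) this identity persists. Ring agent $i$ triggers at all positive times in $i\tau+T\mathbb Z$. \hfill$\square$

\medskip
On a given digraph, condition (\ref{cond}) loses at most the factor $1+e$ when $g$ has a left derivative at $h$. Acyclic digraphs show that this loss can occur.

\begin{theorem}\label{th:fixed}
Consider (\ref{sys})--(\ref{law}) on a digraph with a directed spanning tree, under Assumptions~\ref{as:g} and~\ref{as:d}.
\begin{itemize}
\item[(i)] If $g$ has a left derivative at $h$ and $\gamma_i>\varrho\lambda_*$ for all $i$, then there is a nonempty open set of initial states with $\nu>h$ for which some agent does not fall silent.
\item[(ii)] If $\mathcal G$ has no directed cycle, $\nu\ge h$, and $\gamma_i<\varrho\lambda_*$ for all $i$, then every agent falls silent.
\end{itemize}
\end{theorem}
{\bf Proof}: (i) Passing to an irreducible diagonal block, we find a grounded set $P$ and a positive vector $\psi$ with $L_P\psi=\lambda_*\psi$. Choose $\mu$ with $\varrho\lambda_*<\mu<\min_i\gamma_i$, and let $b(t)=e^{-\mu t}\psi$. Suppose that $z_P(t)\ge b(t)$, with equality in entry $i$. Since $\omega(s)=\varrho s+o(s)$ as $s\downarrow0$, the left derivative of $z_i$ satisfies
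\[
\dot z_i(t^-)\ge-\sum_{j\in P}L_{ij}\omega(b_j(t))-2L_{ii}\|\delta(t)\|=-e^{-\mu t}\big(\varrho\lambda_*\psi_i+o(1)\big).
\]
This exceeds $\dot b_i(t)$ for $t\ge t_0$, where $t_0$ does not depend on $x(0)$. So if $z_P(t_0)>b(t_0)$, there can be no first time of equality, and $z_P>b$ on $[t_0,\infty)$. Then $w_i>\delta_i$ for $i\in P$ and large $t$, which forces $\hat w_i>0$. By Lemma~\ref{lem:conv}, no agent in $P$ falls silent.

The velocity $\dot z$ is bounded independently of $x(0)$. Hence there is $M$ such that $z_P(t_0)>b(t_0)$ whenever $x_P(0)<-M\one$. This condition is compatible with $\nu>h$, because $P$ omits a root.

(ii) There is only one root, and it falls silent. If some agent does not, choose such an agent $i$ whose in-neighbors all do. Note that $L_{ii}=\lambda(\{i\})\ge\lambda_*$. By Lemma~\ref{lem:conv}, $z_i=L_{ii}v_i$ for large $t$, so $z_i$ is eventually nonincreasing and tends to zero. Take $\ell<\varrho$ with $\ell L_{ii}>\gamma_i$. From a sufficiently late trigger on, $-\dot v_i=\hat w_i\ge w_i\ge\ell L_{ii}v_i$. Hence $v_i/\delta_i\to0$, which contradicts Lemma~\ref{lem:phase}(ii). \hfill$\square$

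\section{EXAMPLES}\label{sec:ex}

All three examples use $g=\sat_1$ and $\delta_i^2=\alpha_ie^{-\beta_it}$.

First, take the seven-agent digraph simulated in \cite{yi}. The diagonal blocks of its Laplacian, for the followers $F=\{1,2,3,4\}$ and for the roots, are
\[
L_F=\begin{bmatrix}7.8&0&-5.2&-2.6\\-3.9&3.9&0&0\\0&-4.1&13.3&-3.4\\0&0&-6.7&12.5\end{bmatrix},\qquad
L_{\mathcal R}=\begin{bmatrix}7.6&-2.2&-5.4\\-5.1&6.2&-1.1\\0&-8.7&8.7\end{bmatrix}.
\]
The vector $\psi=[1.16,\,2.26,\,1,\,0.632]^\top$ satisfies $1.88\psi\le L_F\psi\le1.91\psi$. The eigenvalues of the $2\times2$ principal submatrices of $L_{\mathcal R}$ all exceed $3$. Hence $1.88\le\lambda_*\le1.91$. By Theorem~\ref{th:silent}, if all $\beta_i\le1$, then communication stops for every initial state with $|\nu|>1$. For the value $\beta_i=10$ used in \cite{yi}, Theorem~\ref{th:fixed}(i) gives an open set of such states for which it never stops.

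Second, take two agents with $a_{12}=a_{21}=1$, $x(0)=[0,4]^\top$ and $\alpha_1=e^{2\beta_1}$. Then $x(t)=[t,\,4-t]^\top$ until the first trigger. The error $\min\{t,1\}$ of agent $1$ meets its threshold $e^{\beta_1(2-t)/2}$ at $t=2$, and the system stops at $[2,2]^\top$. Consensus is reached although $\nu=2>h$. Thus the necessity of $|\nu|\le h$, known for continuous communication \cite{lim} and stated for the event-triggered law in \cite[Remark~6]{yi}, has exceptions under that law.

Third, keep these thresholds but take $a_{21}=0$ and $x(0)=[0,1]^\top$, so that $\nu=h$. The continuous protocol gives $x_1(t)=1-e^{-t}$ and reaches consensus. The event-triggered system stops at $[2,1]^\top$ at $t=2$. So the strict inequality $|\nu|<h$ in \cite[Theorem~2]{yi} cannot be replaced by $|\nu|\le h$.

\section{CONCLUSION}\label{sec:con}

We showed that event-triggered scalar integrators on a digraph with a directed spanning tree stop communicating when their weighted average exceeds the saturation level and their thresholds decay at rates below $\varrho\lambda_*/(1+e)$. The constant is sharp over this class of digraphs, and for a common exponential rate we bounded the total number of triggers on bounded sets of initial states. The sharpness example uses a specially chosen initial state, and we do not know the best constant for almost all initial states. The case of equality in (\ref{cond}) is also open. So is the case of vector states with a Euclidean error norm, where the jumps of a single component no longer have a fixed size.

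\end{document}
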